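\documentclass[reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pb}{\mathcal P}
\newcommand{\Leb}{\mathcal L^d}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator*{\esup}{ess\,sup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Monge solutions in multimarginal $L^\infty$ transport]{Monge solutions of multimarginal $L^\infty$ optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
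The $\infty$-Wasserstein problem has an optimal map whenever the first marginal is absolutely continuous. We determine how far this theorem extends to $N$ marginals in $\R^d$, with the radius of the smallest enclosing ball as the cost: it holds if and only if $d\le 2$ or $N\le 3$. We also show that for $N\ge3$ it fails, even with smooth marginals, for every differentiable cost that is invariant under isometries and strictly convex modulo translations. In particular, the Gangbo--\'Swi\k{e}ch theorem has no $L^\infty$ analogue for the quadratic cost.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{The Monge problem in the $\sup$ case}

Let $N\ge2$, let $\mu^1,\ldots,\mu^N\in\Pb(\R^d)$, and let $c$ be a continuous function on $X=(\R^d)^N$, bounded from below. We study the problem
\[
\min_{\gamma\in\Pi(\mu^1,\ldots,\mu^N)}C_\infty[\gamma],\qquad C_\infty[\gamma]:=\gamma\text{-}\esup_{x\in X}c(x),\tag{P$_\infty$}
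\]
where $\Pi(\mu^1,\ldots,\mu^N)$ is the set of probability measures on $X$ with the given marginals. Minimizers exist by the direct method \cite[Section 2.1]{DK}. A minimizer is a \emph{Monge solution} if it has the form $(Id,T^2,\ldots,T^N)_\sharp\mu^1$ with Borel maps $T^i$. The question of this paper is whether a Monge solution exists when $\mu^1\ll\Leb$.

For $N=2$ and $c=|x^1-x^2|$ the minimum is the distance $W_\infty(\mu^1,\mu^2)$. Champion, De Pascale and Juutinen \cite{CDJ} answered the question positively in this case, by showing that infinitely cyclically monotone (ICM) plans are optimal and induced by maps. Their theorem was extended to other costs in \cite{Jylha,BDK}; see \cite{DKW} for a survey and \cite{DP} for recent work on potentials.

For $N\ge3$ and the \emph{integral} of the cost, the answer is positive for the quadratic cost, by Gangbo and \'Swi\k{e}ch \cite{GS} and Agueh and Carlier \cite{AC}, and for the costs covered by the condition of Kim and Pass \cite{KP}. Brizzi, Friesecke and Ried \cite{BFRp} treated the costs
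\begin{equation}\label{cp}
c_p(x)=\min_{z\in\R^d}\sum_{i=1}^N\lambda_i|x^i-z|^p,\qquad \lambda_i>0,\quad 1<p<\infty,
\end{equation}
which define $p$-Wasserstein barycenters (for $p<2$ they assume that all marginals are absolutely continuous).

The two settings meet in the work of De Pascale and Kausamo \cite{DK}. They studied ICM plans with $N$ marginals and proved that these solve (P$_\infty$) when the marginals have compact supports. This extends the optimality statement of \cite{CDJ}. To our knowledge, the existence of maps has not been addressed for $N\ge 3$.

\subsection{The Chebyshev radius and the main theorems}

The limit of $c_p^{1/p}$ as $p\to\infty$ is the \emph{Chebyshev radius}
\[
R(x^1,\ldots,x^N)=\min_{z\in\R^d}\max_{1\le i\le N}|x^i-z|.
\]
For $N=2$ it is half the distance. In general, the value of (P$_\infty$) for $c=R$ is $\min_\nu\max_iW_\infty(\mu^i,\nu)$, so this is the $\infty$-Wasserstein barycenter problem. Our main result is the following.

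\begin{theorem}\label{main}
Let $d\ge1$, $N\ge2$ and $c=R$.
\begin{enumerate}
\item If $d\le2$ or $N\le3$, then \textup{(P$_\infty$)} has a Monge solution for every $\mu^1\ll\Leb$ and arbitrary $\mu^2,\ldots,\mu^N$.
\item If $d\ge3$ and $N\ge4$, there are atomless marginals with compact supports, $\mu^1$ having a bounded density, for which \textup{(P$_\infty$)} has exactly one minimizer. This minimizer gives zero mass to the graph of every Borel map $x^1\mapsto(x^2,\ldots,x^N)$.
\end{enumerate}
\end{theorem}

Part (1) needs no assumption on supports or moments. We prove it in a form that also covers weighted problems.

\begin{theorem}\label{radii}
Let $d\le2$ or $N\le3$, let $\mu^1\ll\Leb$ and let $r_1,\ldots,r_N\in(0,\infty)$. Suppose that some $\nu\in\Pb(\R^d)$ satisfies $W_\infty(\mu^i,\nu)\le r_i$ for all $i$. Then there are Borel maps $S$ and $T^1=Id,T^2,\ldots,T^N$ such that $T^i_\sharp\mu^1=\mu^i$ and $|T^i-S|\le r_i$ holds $\mu^1$-a.e., for all $i$.
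\end{theorem}

One might expect smooth, strictly convex costs to behave better than $R$. In fact they fail as soon as $N\ge3$, in every dimension.

\begin{theorem}\label{smooth}
Let $d\ge1$ and $N\ge3$. Let $c\in C^1(X)$ be strictly convex on $\{x^1=0\}$, and assume that $c(Ix^1,\ldots,Ix^N)=c(x^1,\ldots,x^N)$ for every isometry $I$ of $\R^d$. Then there are marginals with $C_c^\infty$ densities for which \textup{(P$_\infty$)} has exactly one minimizer, and this minimizer is not concentrated on a graph over any of the $N$ variables.
\end{theorem}

Theorem \ref{smooth} applies to all the costs \eqref{cp}, and to $\sum_{i<j}|x^i-x^j|^p$ for $1<p<\infty$. Thus, under the hypothesis $\mu^1\ll\Leb$ of \cite{CDJ}, our results settle the question for the barycentric costs with $1<p\le\infty$, for all $d$ and $N$. In the example of Theorem \ref{main}(2) only the first marginal is required to have a density. We do not decide whether such an example exists with all marginals absolutely continuous.

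Neither of the known methods gives Theorem \ref{radii}. In \cite{AC,BFRh,BFRp} the barycenter is absolutely continuous, and the maps are compositions of two-marginal maps to and from it. Here the other marginals can force the barycenter to be singular. In \cite{CDJ} every ICM plan is induced by a map, and this too is lost. Indeed, let $e$ be a unit vector and let $Y,Y'$ be independent and uniform on a small ball. On the support of the law of $(Y,Y+2e,Y'+e)$ we have $R=1$. This support is ICM, because every rearrangement of finitely many of its points contains a point with $(x^2-x^1)\cdot e\ge2$.

We proceed as follows. In Section \ref{reduction} we show that, if Theorem \ref{radii} fails, then a set $E$ of centers lies in a Lipschitz hypersurface, each $z\in E$ is attached to one point $z+r_1n(z)$ with $|n(z)|=1$, and these points fill a set of positive volume. In Section \ref{volume} we show that for $d\le2$ or $N\le3$ the vector $n$ can oscillate rapidly in only one direction, which is not enough to produce volume. The examples are in Section \ref{examples}.

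\section{Preliminary results}

All measures are finite, nonnegative and Borel. We write $\mu|_A$ for the restriction of $\mu$ to $A$.

\subsection{Atomless conditional measures}
The following fact is standard.

\begin{lemma}\label{random}
Let $\alpha$ be a measure on $\R^d$, let $S:\R^d\to\R^d$ be Borel, and let $\alpha=\int\alpha_z\,d(S_\sharp\alpha)(z)$ be the disintegration along $S$. Let $(\kappa_z)$ be a Borel family of probability measures on $\R^m$. If almost every $\alpha_z$ is atomless, there is a Borel map $T:\R^d\to\R^m$ with $T_\sharp\alpha_z=\kappa_z$ for almost every $z$.
\end{lemma}
\begin{proof}
Identify $\R^d$ and $\R^m$ with $\R$ by Borel isomorphisms. On the fiber $S^{-1}(z)$, let $T$ be the distribution function of $\alpha_z$ followed by the quantile function of $\kappa_z$. Both are jointly Borel in $z$ and their argument.
\end{proof}

Taking $S$ constant, we see that an atomless measure can be mapped onto any measure of the same mass.

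\subsection{Two marginals and Lipschitz hypersurfaces}
A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane of $\R^d$. For $d=1$ it is a point.

We will use twice the usual \emph{exchange} of mass. Let $\beta$ be a measure of mass $M$ on a product space with variables $(u,v)$, and let $U,\tilde U$ be neighborhoods of two points of $\supp\beta$, possibly equal. Put $m=\frac1{2M}\beta|_U\otimes\beta|_{\tilde U}$, with variables $(u,v,\tilde u,\tilde v)$. Then $m\neq0$, and
\begin{equation}\label{exchange}
\beta-(u,v)_\sharp m-(\tilde u,\tilde v)_\sharp m+(\tilde u,v)_\sharp m+(u,\tilde v)_\sharp m
\end{equation}
has the same marginals as $\beta$. The sum of the first three terms is nonnegative.

The last assertion of the next lemma is due to Jimenez and Santambrogio \cite{JS}. We also need the first assertion, which concerns singular measures. Its proof is a cone argument of the kind used in \cite{CDJ,JS,Jylha}.

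\begin{lemma}\label{two}
Let $r>0$ and let $\mu,\nu$ be measures on $\R^d$ that have a coupling concentrated on $\{|x-y|\le r\}$. Let $\sigma$ minimize $\int|x-y|^2d\sigma$ among such couplings. Then the set
\[
M=\{x~|~(x,y)\in\supp\sigma\text{ for more than one }y\}
\]
is covered by countably many Lipschitz hypersurfaces. In particular, if $\mu\ll\Leb$, then $\sigma$ is induced by a Borel map.
\end{lemma}
\begin{proof}
A minimizer exists by Prokhorov's theorem. There are no points $(x,y),(\tilde x,\tilde y)\in\supp\sigma$ with
\begin{equation}\label{forbidden}
|\tilde x-y|<r,\qquad|x-\tilde y|<r,\qquad(\tilde x-x)\cdot(\tilde y-y)<0,
\end{equation}
since an exchange near them would respect the constraint and lower the cost.

For each $x\in M$ choose vectors $a(x)\ne b(x)$ such that $(x,x+a(x))$ and $(x,x+b(x))$ belong to $\supp\sigma$ and $|b(x)|\le|a(x)|$. Fix $x_0\in M$, and write $a_0=a(x_0)$, $b_0=b(x_0)$ and $v=(a_0-b_0)/|a_0-b_0|$. Then
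\begin{equation}\label{strict}
v\cdot a_0>0,\qquad v\cdot(b_0-a_0)<0,\qquad\text{and either }|b_0|<r\text{ or }v\cdot b_0<0.
\end{equation}
For the last alternative, note that $|b_0|=r$ implies $|a_0|=|b_0|$. Let $M_0$ be the set of $x\in M$ for which $(x,a(x),b(x))$ is at distance less than $\delta$ from $(x_0,a_0,b_0)$.

Suppose that $x,\tilde x\in M_0$ are distinct and that $h=\tilde x-x$ satisfies $\big|h/|h|-v\big|<\delta$. Put $y=x+a(x)$ and $\tilde y=\tilde x+b(\tilde x)$. Then
\begin{align*}
|\tilde x-y|^2&=|a(x)|^2-2a(x)\cdot h+|h|^2,\\
|x-\tilde y|^2&=|b(\tilde x)|^2+2b(\tilde x)\cdot h+|h|^2,\\
(\tilde x-x)\cdot(\tilde y-y)&=h\cdot(b(\tilde x)-a(x))+|h|^2.
\end{align*}
Since $|h|<2\delta$, the inequalities \eqref{strict} imply \eqref{forbidden} when $\delta=\delta(x_0)$ is small. For such $\delta$, the differences of points of $M_0$ therefore avoid an open double cone around $\pm v$. Hence $M_0$ lies in a Lipschitz graph over $v^\perp$. By the Lindel\"of property of subsets of $\R^{3d}$, countably many sets of the form $M_0$ cover $M$.
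\end{proof}

\section{Reduction to a set of centers in a hypersurface}\label{reduction}

In this section $d$ and $N$ are arbitrary. We fix $r_1,\ldots,r_N>0$ and set
\[
K=\{(z,x^1,\ldots,x^N)~|~|x^i-z|\le r_i\text{ for all }i\}.
\]
We call $(x^1,\ldots,x^N)$ \emph{loose} if the open balls $B(x^i,r_i)$ have a common point.

\begin{definition}
Let $\bmu=(\mu^1,\ldots,\mu^N)$ be a tuple of nonzero measures with $\mu^1\ll\Leb$. A measure $\beta$ on $K$ is \emph{admissible} for $\bmu$ if its $x^i$-marginal is $\mu^i$ for all $i$. If such a measure exists, we call $\bmu$ a \emph{datum}.

We say that $\beta$ is \emph{deterministic over} a Borel set $A$ if, $\beta$-a.e.\ on $\{x^1\in A\}$, the variables $z,x^2,\ldots,x^N$ are Borel functions of $x^1$. A datum is \emph{obstructed} if no admissible measure is deterministic over a set of positive $\mu^1$-measure.
\end{definition}

This property passes to parts of a datum. Namely, if $\beta$ is admissible for an obstructed datum and $\mu^1(A)>0$, then the marginals of $\beta|_{\{x^1\in A\}}$ form an obstructed datum. Indeed, any measure admissible for them can be completed by adding $\beta|_{\{x^1\notin A\}}$.

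\begin{proposition}\label{exhaustion}
If there is no obstructed datum, then every datum has an admissible measure that is deterministic over $\R^d$.
\end{proposition}
\begin{proof}
For a datum $\bmu$, let $m(\bmu)>0$ be the supremum of $\mu^1(A)$ over all sets $A$ over which some admissible measure is deterministic. Start from $\bmu_0=\bmu$. Given $\bmu_k$, choose $\beta_k$ admissible for $\bmu_k$ and deterministic over a set $A_k$ with $\mu^1_k(A_k)\ge m(\bmu_k)/2$. Put $\beta'_k=\beta_k|_{\{x^1\in A_k\}}$, and let $\bmu_{k+1}$ consist of the marginals of $\beta_k-\beta_k'$. Since $\mu^1_k$ is the restriction of $\mu^1$ to the complement of $A_0\cup\dots\cup A_{k-1}$, we can take the $A_k$ disjoint. We stop if $\bmu_{k+1}=0$.

If the sets $A_k$ cover $\mu^1$-almost all of $\R^d$, then $\sum_k\beta_k'$ is the required measure. Otherwise $\bmu_k$ decreases to a tuple $\bmu_\infty$ of nonzero measures. The sequence $(\beta_k)$ is tight and $K$ is closed, so $\bmu_\infty$ is a datum. Some $\beta$ admissible for $\bmu_\infty$ is therefore deterministic over a set $A$ with $\mu^1(A)>0$, disjoint from all the $A_k$. Then $\beta+\sum_{l\ge k}\beta'_l$ is admissible for $\bmu_k$ and deterministic over $A$. Hence $\mu^1(A_k)\ge\mu^1(A)/2$ for all $k$, which is impossible.
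\end{proof}

\begin{proposition}\label{structure}
Suppose that an obstructed datum exists. Then there are a compact subset $E$ of a Lipschitz hypersurface, a continuous map $n:E\to\Sph^{d-1}$ and a set $\Gamma\subset K$ with the following properties.
\begin{itemize}
\item[(a)] The set $\{z+r_1n(z)~|~z\in E\}$ has positive Lebesgue measure.
\item[(b)] For every $z\in E$ there are nonempty sets $F^2(z),\ldots,F^N(z)$, not all singletons, such that
\[
\{z\}\times\{z+r_1n(z)\}\times F^2(z)\times\cdots\times F^N(z)\subset\Gamma.
\]
\item[(c)] If $(z,x^1,\ldots,x^N)$ and $(\tilde z,\tilde x^1,\ldots,\tilde x^N)$ belong to $\Gamma$, then $(\tilde x^1,x^2,\ldots,x^N)$ and $(x^1,\tilde x^2,\ldots,\tilde x^N)$ are not both loose.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\bmu$ be obstructed and let $\beta$ be admissible. Let $\nu$ be the $z$-marginal of $\beta$, and let $\kappa_z$ be the conditional law of $(x^2,\ldots,x^N)$ given $z$. Lemma \ref{two} provides a map $S$ with $S_\sharp\mu^1=\nu$, with $|S(x)-x|\le r_1$ almost everywhere, and with
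\begin{equation}\label{quadratic}
\int|x-S(x)|^2d\mu^1(x)\le\int|x^1-z|^2d\beta.
\end{equation}
Gluing along $z$, as in \cite{CE,AC}, we obtain the admissible measure
\[
\beta'=\int\delta_{S(x)}\otimes\delta_x\otimes\kappa_{S(x)}\,d\mu^1(x).
\]

\emph{Step 1: $|x^1-z|=r_1$ holds $\beta$-a.e.} Otherwise \eqref{quadratic} shows that $|x-S(x)|<r_1$ on a set of positive measure. We can then find balls $U,V$ such that $|x-z|<r_1$ on $U\times V$ and such that $A=U\cap S^{-1}(V)$ has positive measure. As $\mu^1|_A$ is atomless, some Borel map sends it onto the $(z,x^2,\ldots,x^N)$-marginal of $\beta'|_{\{x^1\in A\}}$. We replace this part of $\beta'$ by the measure induced by that map. The result is admissible, by the choice of $U$ and $V$, and it is deterministic over $A$. This is a contradiction.

Note that Step 1 applies to every admissible measure of every obstructed datum.

\emph{Step 2: we may assume that $S$ is injective.} Let $\mu^1=\int\mu_z\,d\nu(z)$ be the disintegration along $S$, and consider the Borel set
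\[
D=\{x~|~\mu_{S(x)}(\{x\})>0\}.
\]
The conditional measures of $\alpha=\mu^1|_{\R^d\setminus D}$ are atomless. Let $T$ be given by Lemma \ref{random} for $\alpha$, $S$ and $(\kappa_z)$. Replacing $\beta'|_{\{x^1\notin D\}}$ by $(S,Id,T)_\sharp\alpha$ changes neither the law of $(z,x^1)$ nor that of $(z,x^2,\ldots,x^N)$. So the new measure is admissible and deterministic over $\R^d\setminus D$. It follows that $\mu^1$ is concentrated on $D$.

The map $S$ is countable-to-one on $D$. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kechris}, $D$ is a countable union of Borel sets on which $S$ is injective. Choose one of them, $A$, with $\mu^1(A)>0$. The set $S(A)$ and the inverse $Q:S(A)\to A$ are Borel \cite[Corollary 15.2]{Kechris}. We pass to the obstructed datum formed by the marginals of $\beta'|_{\{x^1\in A\}}$, and keep the names $\bmu$ and $\nu=S_\sharp\mu^1$. Now $Q_\sharp\nu=\mu^1$ and $S\circ Q=Id$.

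\emph{Step 3: construction of $E$, $n$ and $\Gamma$.} For $j\ge2$, let $\sigma^j=\int\delta_z\otimes\sigma^j_z\,d\nu(z)$ be a minimizer as in Lemma \ref{two} for the pair $(\nu,\mu^j)$ and the radius $r_j$. The measure
\[
\bar\beta=\int\delta_z\otimes\delta_{Q(z)}\otimes\sigma^2_z\otimes\cdots\otimes\sigma^N_z\,d\nu(z)
\]
is admissible. Put $\Gamma=\supp\bar\beta$, $F^j(z)=\supp\sigma^j_z$ and $n(z)=(Q(z)-z)/r_1$. By Step 1, $|n|=1$ holds $\nu$-a.e. Since $\Gamma$ is closed and has full measure, the inclusion in (b) holds for $\nu$-a.e.\ $z$.

Let $Z$ be the Borel set where all the $\sigma_z^j$ are Dirac masses. Then $\bar\beta$ is deterministic over $S^{-1}(Z)$, so $\nu(Z)=0$. Moreover $\{z\}\times F^j(z)\subset\supp\sigma^j$ for $\nu$-a.e.\ $z$. By Lemma \ref{two}, $\nu$ is therefore concentrated on countably many Lipschitz hypersurfaces. Lusin's theorem gives a compact subset $E$ of one of them such that $\nu(E)>0$, the map $n:E\to\Sph^{d-1}$ is continuous, and (b) holds at every point of $E$. Since $\mu^1(Q(E))\ge\nu(E)>0$, we get (a).

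\emph{Step 4: proof of} (c). Suppose that both tuples are loose, and let $w$ and $\tilde w$ be common points of the two families of open balls. They remain common points when the tuples are perturbed slightly. Apply \eqref{exchange} to $\bar\beta$, with $u=x^1$ and with small neighborhoods of the two points of $\Gamma$. In the two added terms, replace the variable $z$ by the constants $w$ and $\tilde w$ respectively. The resulting measure is admissible and charges $\{|x^1-z|<r_1\}$, contrary to Step 1.
\end{proof}

\section{Volume estimates and existence of maps}\label{volume}

\subsection{A covering lemma}
For two points $z,\tilde z$ we abbreviate
\[
n=n(z),\qquad\tilde n=n(\tilde z),\qquad h=\tilde z-z.
\]

\begin{lemma}\label{covering}
Let $d\ge2$, let $E_0$ be a bounded subset of a Lipschitz hypersurface, and let $n:E_0\to\Sph^{d-1}$ be uniformly continuous. Suppose that there are a unit vector $\tau_0$ and a constant $C$ such that
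\begin{equation}\label{onedirection}
|\tilde n-n|\le C\left(|\tau_0\cdot(\tilde n-n)|+|n\cdot h|^{1/2}+|\tilde n\cdot h|^{1/2}+|h|\right)
\end{equation}
for all $z,\tilde z\in E_0$. Then $\{z+r_1n(z)~|~z\in E_0\}$ is Lebesgue negligible.
\end{lemma}
\begin{proof}
Write $Q(z)=z+r_1n(z)$, and let $\omega$ be a modulus of continuity of $n$. Let $\rho\in(0,1)$. Below, $C$ denotes constants independent of $\rho$.

Cover $E_0$ by at most $C\rho^{1-d}$ balls of radius $\rho$, and let $B(\zeta,\rho)$ be one of them. On $E_0\cap B(\zeta,\rho)$ the function $u(z)=n(z)\cdot(z-\zeta)$ takes values in $[-\rho,\rho]$, and $\tau_0\cdot n$ takes values in an interval of length $\omega(2\rho)$. We can therefore divide $E_0\cap B(\zeta,\rho)$ into at most
\[
\frac3\rho\left(\frac{\omega(2\rho)}\rho+1\right)
\]
classes, on each of which $u$ varies by at most $\rho^2$ and $\tau_0\cdot n$ by at most $\rho$.

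Let $z,\tilde z$ be in the same class, and put $\theta=|\tilde n-n|$. From
\[
n\cdot h=u(\tilde z)-u(z)+(n-\tilde n)\cdot(\tilde z-\zeta)
\]
we get $|n\cdot h|\le\rho^2+\theta\rho$, and the same bound holds for $|\tilde n\cdot h|$. Then \eqref{onedirection} gives $\theta\le C(\rho+\sqrt{\theta\rho})$, so that $\theta\le C\rho$. Since $n\cdot(\tilde n-n)=-\theta^2/2$, it follows that
\[
|Q(\tilde z)-Q(z)|\le C\rho,\qquad|n\cdot(Q(\tilde z)-Q(z))|\le C\rho^2.
\]
Fixing $z$, we see that the image of the class lies in a box of volume $C\rho^{d+1}$. Hence the outer measure of $Q(E_0)$ is at most
\[
C\rho^{1-d}\cdot\frac3\rho\left(\frac{\omega(2\rho)}\rho+1\right)\cdot\rho^{d+1}\le C(\omega(2\rho)+\rho).
\]
We conclude by letting $\rho\to0$.
\end{proof}

\subsection{The planar case and the three-marginal case}
For integral costs, exchanging one coordinate gives a Lipschitz estimate for $x^1$ in terms of the barycenter \cite{BFRh}. In the $\sup$ case with three marginals, the exchange gives the weaker estimate \eqref{onedirection}, in which one direction is left uncontrolled.

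\begin{proposition}\label{threeballs}
Let $E$ and $n$ be as in Proposition \ref{structure}. Assume that $d=2$, or that $d\ge3$ and $N=3$. Then $E$ is a countable union of sets $E_0$ on each of which \eqref{onedirection} holds for some $\tau_0$ and $C$.
\end{proposition}
\begin{proof}
Assume first that $d\ge 3$ and $N=3$. For each $z\in E$ choose $x^j(z)\in F^j(z)$, $j=2,3$, with
\begin{equation}\label{lens}
|x^2(z)-x^3(z)|<r_2+r_3.
\end{equation}
This is possible by (b). Indeed, equality would force $(x^2-z)/r_2=-(x^3-z)/r_3$, and this cannot hold on all of $F^2(z)\times F^3(z)$ unless both sets are singletons. Put $a_j(z)=x^j(z)-z$, and choose a two-dimensional subspace $P(z)$ containing $a_2(z)$ and $a_3(z)$. None of these choices needs to be measurable.

Fix $z_0\in E$. By \eqref{lens} there are $e\in\R^d$, $\eta>0$ and $\delta\in(0,\frac14)$ such that
\begin{equation}\label{inner}
|a_j(z)-e|^2\le r_j^2-\eta,\qquad j=2,3,
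\end{equation}
for all $z$ in the set $E_1=\{z\in E~|~|a_j(z)-a_j(z_0)|<\delta,\ j=2,3\}$.

\emph{Claim.} There is a constant $C$ with the following property. If $z\in E_1$, $h\in\R^d$, $|m|=1$, and $(z+h+r_1m,x^2(z),x^3(z))$ is not loose, then
\begin{equation}\label{claim}
\dist(m,P(z))^2\le C\left(|m\cdot h|+|h|^2\right).
\end{equation}

To prove it, let $w$ be the projection of $m$ onto $P(z)^\perp$, and let $s=|w|\le1$. We may assume $s>0$. Fix $\varepsilon>0$ with $4\varepsilon|e|<\eta$, $2\varepsilon^2\le\eta$ and $16\varepsilon\le r_1$, and set
\[
\lambda=\frac{2\varepsilon^2s^2}\eta\in(0,1],\qquad v=\varepsilon w+\lambda e.
\]
Note that $\lambda|e|<\varepsilon s^2/2$. By \eqref{inner} and convexity, $|a_j(z)-\lambda e|^2\le r_j^2-\lambda\eta$. As $w$ is orthogonal to $a_j(z)$, we obtain
\[
|a_j(z)-v|^2\le r_j^2-\lambda\eta+2\varepsilon\lambda|e|+\varepsilon^2s^2<r_j^2.
\]
So $z+v$ lies in both open balls $B(x^j(z),r_j)$. Since the tuple is not loose, $|h+r_1m-v|\ge r_1$. On the other hand $m\cdot v\ge\varepsilon s^2/2$ and $|v|\le2\varepsilon s$. Therefore
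\begin{align*}
0\le|h+r_1m-v|^2-r_1^2&\le2r_1|m\cdot h|-r_1\varepsilon s^2+2|h|^2+8\varepsilon^2s^2\\
&\le2r_1|m\cdot h|+2|h|^2-\tfrac12r_1\varepsilon s^2,
\end{align*}
which is \eqref{claim}.

Property (c), applied to two equal points, shows that $(z_0+r_1n(z_0),x^2(z_0),x^3(z_0))$ is not loose. The claim with $h=0$ then gives $n(z_0)\in P(z_0)$. As $z_0$ was arbitrary, for every $z\in E$ we can choose $\tau(z)$ such that $n(z),\tau(z)$ is an orthonormal basis of $P(z)$.

We return to the fixed point $z_0$, write $\tau_0=\tau(z_0)$, and set
\[
E_0=\{z\in E_1~|~|n(z)-n(z_0)|<\delta,\ |\tau(z)-\tau_0|<\delta\}.
\]
Let $z,\tilde z\in E_0$ and $\theta=|\tilde n-n|\le\frac12$. Decomposing $\tilde n-n$ along $n$, $\tau(z)$ and $P(z)^\perp$, we find
\[
\theta\le\frac{\theta^2}2+|\tau_0\cdot(\tilde n-n)|+\frac\theta4+\dist(\tilde n,P(z)),
\]
and hence
\begin{equation}\label{theta}
\theta\le2|\tau_0\cdot(\tilde n-n)|+2\dist(\tilde n,P(z)).
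\end{equation}
The inequality \eqref{onedirection} is symmetric in $z$ and $\tilde z$. So by (c) we may assume that $(\tilde z+r_1\tilde n,x^2(z),x^3(z))$ is not loose. Then \eqref{claim} with $m=\tilde n$, together with \eqref{theta}, gives \eqref{onedirection}. Countably many sets of the form $E_0$ cover $E$, by the Lindel\"of property of the set of tuples $(n,\tau,a_2,a_3)(z)$, $z\in E$.

If $d=2$ and $N$ is arbitrary, take $P(z)=\R^2$, $E_1=E$ and $\delta=\frac15$, and define $\tau$ and $E_0$ as above. The last term of \eqref{theta} vanishes, so \eqref{onedirection} follows at once.
\end{proof}

\subsection{Proof of the existence theorems}

\begin{proof}[Proof of Theorem \ref{radii}]
If $N=2$, we add a third marginal $\mu^3=\mu^2$ with $r_3=r_2$. So we may assume that $d\le2$ or $N=3$.

Suppose that an obstructed datum exists, and let $E$ and $n$ be given by Proposition \ref{structure}. If $d=1$, then $E$ is a point. If $d\ge2$, Proposition \ref{threeballs} and Lemma \ref{covering} apply. In both cases $\{z+r_1n(z)~|~z\in E\}$ is negligible, contrary to (a). So there is no obstructed datum.

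Gluing $W_\infty$-optimal plans between $\nu$ and the measures $\mu^i$ shows that $(\mu^1,\ldots,\mu^N)$ is a datum. Proposition \ref{exhaustion} now gives the maps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $\gamma$ be a minimizer and let $r=C_\infty[\gamma]$. If $r=0$, then $\gamma$ is concentrated on the diagonal. If $r=\infty$, every plan is optimal, and plans induced by maps exist because $\mu^1$ is atomless. Otherwise, let $\nu$ be the image of $\gamma$ under the continuous map sending $x$ to the center of its smallest enclosing ball. Then $W_\infty(\mu^i,\nu)\le r$ for all $i$. Theorem \ref{radii} with $r_i=r$ gives a plan induced by maps whose cost is at most $r$.
\end{proof}

\section{Counterexamples}\label{examples}

\subsection{Four marginals in dimension three}
In the following construction, the marginals $\mu^2$ and $\mu^3$ force the centers to lie on the product of two Cantor sets and a cube. The Cantor sets have interlaced scales, so their product lies on a Lipschitz curve, and this lets $\mu^4$ force the mass at each center to split. The vector $n$ oscillates in two directions, one for each Cantor set, and this makes $\mu^1$ absolutely continuous.

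\begin{proof}[Proof of Theorem \ref{main}(2)]
\emph{The centers.} For $u\in[0,1)$ with binary digits $\epsilon_k$, not eventually equal to $1$, put
\[
A(u)=\sum_{k\ge1}\epsilon_k100^{-k}.
\]
If $u<u'$ and their digits first differ at place $k$, then
\begin{equation}\label{scales}
\tfrac{98}{99}\,10^{-2k}\le A(u')-A(u)\le\tfrac{100}{99}\,10^{-2k}.
\end{equation}
In particular $A$ is strictly increasing. Let $U=(U_1,\ldots,U_d)$ be uniform on $[0,1)^d$, and set
\[
Z=\left(A(U_1),\tfrac1{10}A(U_2),U_3,\ldots,U_d\right).
\]
Let $\nu$ be the law of $Z$ and let $E$ be its range.

\emph{The first marginal.} The distribution function $g$ of $A(U_1)$ is continuous and satisfies $g(A(u))=u$. Let $G$ be a primitive of $g$, and put
\[
f(z)=G(z_1)+\tfrac1{10}G(10z_2)+z_3,\qquad\Psi(z)=z+\frac{\nabla f(z)}{|\nabla f(z)|}.
\]
The function $f$ is convex and $C^1$. For a unit vector $m$, the inequality $|z+m-y|\le1$ is equivalent to $2m\cdot(y-z)\ge|y-z|^2$. By convexity we deduce that
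\begin{equation}\label{first}
|\Psi(z)-y|\le1,\quad y\ne z\qquad\Longrightarrow\qquad f(y)>f(z).
\end{equation}
In particular $\Psi$ is injective: if $\Psi(z)=\Psi(y)$ with $y\neq z$, then \eqref{first} applies in both directions.

Since $\nabla f(Z)=(U_1,U_2,1,0,\ldots,0)$, we have $\Psi(Z)=\Phi(U)$, where
\[
\Phi(u)=\left(A(u_1),\tfrac1{10}A(u_2),u_3,\ldots,u_d\right)+\frac{(u_1,u_2,1,0,\ldots,0)}{\sqrt{1+u_1^2+u_2^2}}.
\]
The first two components of $\Phi$ depend only on $\bar u=(u_1,u_2)$. They are the sum of a monotone map and the gradient of $\sqrt{1+|\bar u|^2}$, which is uniformly convex on $[0,1]^2$. Hence $\bar u$ is a Lipschitz function of $\Phi(u)$. The remaining components then show that $u$ is a Lipschitz function of $\Phi(u)$. Thus $\Leb(\Phi^{-1}(B))\le C\Leb(B)$ for all Borel sets $B$, and the law of $\Psi(Z)$ has a bounded density.

\emph{The fourth marginal.} For $t\in[1,2]$ let $m_t=(t,1,0,\ldots,0)/\sqrt{1+t^2}$, and let $\ell(z)=z_1+z_2$. Let $y,z\in E$ and $\Delta=y-z$. By \eqref{scales}, a nonzero $|\Delta_1|$ is close to an even power of $10$, and a nonzero $|\Delta_2|$ is close to an odd power. So, unless both vanish, one of them is more than $9$ times the other. Hence the sign of $t\Delta_1+\Delta_2$ does not depend on $t\in[1,2]$. It follows that, for $y,z\in E$ and $t\in[1,2]$,
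\begin{equation}\label{fourth}
|z+m_t-y|\le1,\quad y\ne z\qquad\Longrightarrow\qquad\ell(y)>\ell(z).
\end{equation}

\emph{The plan.} Let $\Theta$ be uniform on $[1,2]$ and independent of $Z$, and let $e$ be a unit vector. Let $\gamma$ be the law of
\[
\left(\Psi(Z),\ Z+e,\ Z-e,\ Z+m_\Theta,\ Z+e,\ldots,Z+e\right),
\]
where the entries after the fourth are absent if $N=4$. Its marginals $\mu^1,\ldots,\mu^N$ are atomless and have compact supports, and $C_\infty[\gamma]\le1$. The first entry determines $Z$, and given $Z$ the fourth entry has an atomless law. So $\gamma$ gives zero mass to every graph over $x^1$.

It remains to show that $\gamma$ is the only plan with these marginals and cost at most $1$. Let $(Y^1,\ldots,Y^N)$ be a random vector distributed according to such a plan. Then $|Y^2-Y^3|\le2$ and $\E[Y^2-Y^3]=2e$, so $Y^2-Y^3=2e$ almost surely. In the same way $Y^j=Y^3+2e$ for $j\ge5$. The only closed unit ball containing $Y^2$ and $Y^3$ has center $Y=Y^2-e$. Thus $Y$ has law $\nu$, and $|Y^i-Y|\le1$ for all $i$.

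The variable $Z'=\Psi^{-1}(Y^1)$ also has law $\nu$. Since $\E f(Y)=\E f(Z')$, \eqref{first} gives $Z'=Y$ almost surely. After enlarging the probability space, we can write $Y^4=Z''+m_{\Theta''}$, where $(Z'',\Theta'')$ has the same law as $(Z,\Theta)$. Since $\E\ell(Y)=\E\ell(Z'')$, \eqref{fourth} gives $Z''=Y$ almost surely. Hence $(Y^1,\ldots,Y^N)$ has law $\gamma$.
\end{proof}

\subsection{Smooth costs}
For certain integral costs, minimizers that are unique and not of Monge type were found in \cite{MP,GKR}. In the $\sup$ case they arise from the following configuration. By a \emph{translate} of $x\in X$ we mean a point $x+y:=(x^1+y,\ldots,x^N+y)$ with $y\in\R^d$.

\begin{lemma}\label{fork}
Let $L\subset X$ be closed and invariant under translations. Let $a,b\in L$ satisfy $a^1=b^1=0$ and $a^j\ne b^j$ for $j\ge2$. Assume that:
\begin{itemize}
\item[(i)] $a$ is the only point of $L$ with $x^1=0$, $x^2=a^2$ and $x^j\in\{a^j,b^j\}$ for all $j\ge3$;
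\item[(ii)] there are $\xi,\zeta\in X$ with $\xi^1=\zeta^1$ such that, on $L$, the function $\xi\cdot x$ is maximal exactly at the translates of $a$, and $\zeta\cdot x$ exactly at the translates of $b$.
\end{itemize}
Let $\varrho$ be a probability measure with mean zero, supported in $B(0,\varepsilon)$. If $\varepsilon$ is small, then
\[
\gamma=\frac12\int(\delta_{a+y}+\delta_{b+y})\,d\varrho(y)
\]
is the only plan with its marginals that is concentrated on $L$.
\end{lemma}
\begin{proof}
Let $Y=(Y^1,\ldots,Y^N)$ take values in $L$ and have the same marginals as $\gamma$. For small $\varepsilon$, each event $\Omega_j=\{Y^j\in B(a^j,\varepsilon)\}$, $j\ge2$, has probability $\frac12$. Since $L$ is closed, (i) implies $\Omega_2\subset\Omega_j$ up to a null set. So all these events coincide almost surely with one event $\Omega$. For $j\ge2$, the law of $Y^j-a^j$ given $\Omega$ is $\varrho$, and so is the law of $Y^j-b^j$ given $\Omega^c$.

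By (ii), the random variable
\[
\mathbf 1_\Omega\,\xi\cdot(Y-a)+\mathbf 1_{\Omega^c}\,\zeta\cdot(Y-b)
\]
is nonpositive. Since $\xi^1=\zeta^1$, its mean is $\xi^1\cdot\E Y^1=0$. It therefore vanishes almost surely, so $Y$ is a translate of $a$ on $\Omega$ and a translate of $b$ on $\Omega^c$. In both cases the second coordinate shows that the translation vector has law $\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
On $\{x^1=0\}$ the cost is strictly convex and even. So it has its unique minimum at $0$, and its sublevel sets there are compact. Fix $\lambda>c(0)$ and a unit vector $e$. Put $L=\{c\le\lambda\}$ and
\[
\varphi(t_2,\ldots,t_N)=c(0,t_2e,\ldots,t_Ne).
\]
Let $s$ maximize $t_2+\dots+t_N$ on $\{\varphi\le\lambda\}$. Then $\varphi(s)=\lambda$, and $\nabla\varphi(s)$ is a positive multiple of $(1,\ldots,1)$. By the implicit function theorem there is a point $t$ close to $s$ such that
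\[
\varphi(t)=\lambda,\qquad t_j>s_j\ \text{ for }j\ge3,\qquad\sum_{j\ge2}\partial_j\varphi(t)>0.
\]
Since $N\ge3$, the maximality of $s$ gives $t_2<s_2$. It also shows that
\[
a=(0,s_2e,\ldots,s_Ne),\qquad b=(0,t_2e,\ldots,t_Ne)
\]
satisfy condition (i) of Lemma \ref{fork}.

By strict convexity and translation invariance, $\nabla c(a)\cdot x$ is maximal on $L$ exactly at the translates of $a$, and likewise for $b$. Invariance under the orthogonal maps fixing $e$ shows that all the partial gradients of $c$ at $a$ and $b$ are parallel to $e$. Translation invariance then gives
\[
\nabla_{x^1}c(a)=-\sum_{j\ge2}\partial_j\varphi(s)\,e,\qquad\nabla_{x^1}c(b)=-\sum_{j\ge2}\partial_j\varphi(t)\,e.
\]
Both are negative multiples of $e$. Hence (ii) holds with suitable positive multiples of $\nabla c(a)$ and $\nabla c(b)$.

Lemma \ref{fork}, with $\varrho\in C_c^\infty$, gives a plan $\gamma_1$ that is the only plan on $L$ with its marginals. It is not concentrated on a graph over $x^1$. The hypotheses on $c$ are unchanged when the variables are permuted. So for every $i$ there is a plan $\gamma_i$ with $C_c^\infty$ marginals and the same uniqueness property, which is not concentrated on a graph over $x^i$.

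The distances $|x^i-x^j|$ are bounded on $L$. We translate the plans $\gamma_i$ so far apart that no point of $L$ has coordinates in the marginal supports of two different plans, and set $\gamma=\frac1N\sum_i\gamma_i$. Then $\gamma$ is the only plan with its marginals that satisfies $C_\infty\le\lambda$. It is therefore the unique minimizer, and it is not concentrated on a graph over any variable.
\end{proof}

Lemma \ref{fork} also applies to the diameter, the other natural extension of the distance to several points.

\begin{example}
Let $d\ge2$, $N=3$, $c(x)=\max_{i,j}|x^i-x^j|$ and $L=\{c\le1\}$. In a fixed plane, let $u_\theta$ be the unit vector at an angle of $\theta$ degrees. Take
\[
a=(0,u_{40},u_{-10}),\qquad b=(0,u_{10},u_{-40}).
\]
Both points lie in $L$, and (i) holds because $|u_{40}-u_{-40}|>1$. Choose $s,t>0$ with $su_{40}+tu_{-10}=u_0$. Then (ii) holds for the linear functions
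\[
su_{40}\cdot(x^2-x^1)+tu_{-10}\cdot(x^3-x^1),\qquad tu_{10}\cdot(x^2-x^1)+su_{-40}\cdot(x^3-x^1).
\]
So there are three smooth densities in the plane for which the problem with the diameter has no Monge solution, although by Theorem \ref{main} the problem with the Chebyshev radius has one.
\end{example}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier, Barycenters in the Wasserstein space, \emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem{BDK} C. Brizzi, L. De Pascale and A. Kausamo, $L^\infty$-optimal transport for a class of strictly quasiconvex cost functions, \emph{J. Math. Anal. Appl.} (2023), arXiv:2104.08074.

\bibitem{BFRh} C. Brizzi, G. Friesecke and T. Ried, $h$-Wasserstein barycenters, arXiv:2402.13176.

\bibitem{BFRp} C. Brizzi, G. Friesecke and T. Ried, $p$-Wasserstein barycenters, arXiv:2405.09381.

\bibitem{CE} G. Carlier and I. Ekeland, Matching for teams, \emph{Econom. Theory} 42 (2010), 397--418.

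\bibitem{CDJ} T. Champion, L. De Pascale and P. Juutinen, The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps, \emph{SIAM J. Math. Anal.} 40 (2008), 1--20.

\bibitem{DK} L. De Pascale and A. Kausamo, Sufficiency of $c$-cyclical monotonicity in a class of multi-marginal optimal transport problems, \emph{European J. Appl. Math.} (2024), arXiv:2212.08375.

\bibitem{DKW} L. De Pascale, A. Kausamo and K. Wyczesany, 60 years of cyclic monotonicity: a survey, arXiv:2308.07682.

\bibitem{DP} L. De Pascale and P. Pegon, The quasi-convex Rockafellar theorem, arXiv:2610.20542.

\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch, Optimal maps for the multidimensional Monge--Kantorovich problem, \emph{Comm. Pure Appl. Math.} 51 (1998), 23--45.

\bibitem{GKR} A. Gerolin, A. Kausamo and T. Rajala, Non-existence of optimal transport maps for the multi-marginal repulsive harmonic cost, \emph{SIAM J. Math. Anal.} 51 (2019), arXiv:1805.00417.

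\bibitem{JS} C. Jimenez and F. Santambrogio, Optimal transportation for a quadratic cost with convex constraints and applications, \emph{J. Math. Pures Appl.} 98 (2012), arXiv:1110.3237.

\bibitem{Jylha} H. Jylh\"a, The $L^\infty$ optimal transport: infinite cyclical monotonicity and the existence of optimal transport maps, \emph{Calc. Var. Partial Differential Equations} 52 (2015), 303--326.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KP} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, \emph{SIAM J. Math. Anal.} 46 (2014), 1538--1550.

\bibitem{MP} A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), arXiv:1507.05923.

\end{thebibliography}

\end{document}
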